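# Streaming ITSPACE: The Critical Rank of Minibatch Gaussian Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

ITSPACE (Na & Dy, 2026) aligns a low-rank covariance factor with a fixed target under the Bures–Wasserstein (BW) distance. We ask how much of its rank budget the method uses when every update sees a fresh target batch. For elliptical features, we show that there is a critical rank $r_\star$ beyond which the budget is unused, however many batches are processed. An exact sum rule locates this rank. With batches of size $n+1$ and population eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the $j$th principal direction is erased whenever $\sum_{i<j}(1-\lambda_j/\lambda_i)\ge n$. For Gaussian features it is kept whenever this sum is below $(n+1)/2$. Both constants are optimal. When the eigenvalues are distinct, we prove that the streaming iteration concentrates on the global optimum as the step size tends to zero, for every rank budget and every full-column-rank initialization. We also compute the exponential rate at which it loses its surplus rank.

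## 1 Introduction

Adaptation pipelines often keep a covariance in factored form, $X=YY^\top$ with $Y\in\mathbb R^{d\times r}$, and move it toward the covariance of a target domain. Na & Dy (2026) give a closed-form update for this task, called ITSPACE, and prove that each step decreases the BW distance to a fixed target. Their motivation is adaptation from unlabeled target batches under a rank budget $r$.

In a stream, the target is itself of low rank and changes at every step, since it is the sample covariance of the latest batch. There are then two rank limits, the budget and the batch size. This paper studies how they interact. *If ITSPACE receives a fresh batch at every step, what does it learn, and how much of its budget does it use?*

One might expect the batch size to stop mattering. Each sample covariance is unbiased, a few batches together span $\mathbb R^d$, and every iterate has rank exactly $r$. However, the iteration averages aligned square roots, and this average sets whole principal directions to zero. For example, let $d=2048$, with half of the population eigenvalues equal to $1$ and half equal to $0.96$. With batches of size $32$ and no rank constraint, the optimal covariance has exactly zero variance in all $1024$ slightly weaker directions.

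We make three contributions.

- **The critical rank.** We bound the rank $r_\star$ of the minimizer of the expected minibatch objective from both sides, in terms of the spectrum and the batch size. The constants are optimal, and the upper bound holds for all elliptical features with a density and finite covariance. The bounds coincide for batches of two.
- **Global convergence at every budget.** Although the objective is nonconvex and nonsmooth in the factor, the iteration concentrates on its global minimizer, which has rank $\min(r,r_\star)$.
- **The rate of collapse.** When $r>r_\star$, we identify the exponential decay rate of the largest surplus eigenvalue to first order in the step size.

## 2 Background and Related Work

### 2.1 Fixed Targets vs. Random Targets

For positive semidefinite (PSD) matrices in factored form, the squared BW distance is (Bhatia et al., 2019)
$$W_2^2(YY^\top,ZZ^\top)=\|Y\|_F^2+\|Z\|_F^2-2\|Z^\top Y\|_* .$$
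For a fixed positive definite target, the best rank-$r$ approximation is the spectral truncation, so the whole budget is used. Bréchet et al. (2023) classify all critical points of that problem.

For a random target, the minimizer of the expected squared distance is a BW barycenter. A barycenter of finitely many matrices has rank at least that of each input (Yun & Zemel, 2025). Singular barycenters have been obtained from specially constructed inputs, for low-rank recovery (Maunu et al., 2023) and in infinite dimensions (Zemel, 2023). We know of no earlier upper bound on the rank of the barycenter of a Wishart law.

The closest analogue comes from wireless communication, where one maximizes $\mathbb E\log\det(I+Z^\top XZ)$ under a trace constraint. There too the optimizer shares the population eigenvectors and switches off weak modes (Jafar et al., 2001; Li et al., 2009). Our reduction to diagonal matrices follows that literature. The sum rule in Section 4.2 is what turns this reduction into explicit rank bounds for the BW objective.

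### 2.2 Biased Values vs. Biased Minimizers

The plug-in BW distance is biased (Bińkowski et al., 2018), and recent work corrects its value when samples are plentiful (Chen et al., 2026; Odunlami, 2026). Bellemare et al. (2017) showed that sampling can also move the minimizer of a Wasserstein loss. Yang et al. (2026) observe that training on a batchwise Fréchet distance degrades image generators. We describe the minimizer for every batch size, including batches much smaller than the dimension.

### 2.3 Stationary Points vs. Global Minimizers

Streaming ITSPACE is stochastic gradient descent for a BW barycenter. The standard global guarantees assume positive definite inputs (Chewi et al., 2020; Altschuler et al., 2021), or absolutely continuous inputs and a unique stationary point (Backhoff-Veraguas et al., 2022). These assumptions fail for small batches. For rank-one inputs and a low-rank factor, Maunu et al. (2023) show that the stochastic iteration finds approximate stationary points.

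Our convergence proof adapts two known ideas. Noise repels an iteration from saddles (Pemantle, 1990; Fort & Pagès, 1999), and a logarithmic Lyapunov function repels it from invariant boundaries (Benaïm, 2018). We give a direct argument because the objective is not smooth at some of the points to be excluded.

## 3 The Streaming Iteration

### 3.1 Problem Setup and Notation

We choose coordinates in which the population covariance is $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d>0$, and set $S=\Sigma^{1/2}$. We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Negative powers of singular matrices are taken on their range.

**Assumption 3.1 (Elliptical Batches).** A batch covariance has the form $\widehat\Sigma=ZZ^\top$ with $Z=SG$. The matrix $G\in\mathbb R^{d\times n}$ has a density, $\mathbb E[GG^\top]=I$, and $UG$ has the same law as $G$ for every $U\in O(d)$.

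We assume this throughout, except in Remark 4.7. It covers the centered, unbiased sample covariance of $n+1$ independent features from any elliptical law with a density and covariance $\Sigma$. To obtain $G$, multiply the whitened data matrix by an orthonormal basis of $\mathbf 1^\perp$ and divide by $\sqrt n$. In the *Gaussian case*, $G$ has independent $\mathcal N(0,1/n)$ entries. The rows of $G$ and $Z$ are denoted by $g_i,z_i\in\mathbb R^n$.

The objective is
$$L(X):=\mathbb E\,W_2^2(X,\widehat\Sigma)=\operatorname{tr}X+\operatorname{tr}\Sigma-2\,\mathbb E\operatorname{tr}H(X)^{1/2},\qquad H(X):=Z^\top XZ .$$

### 3.2 The Update as a Random Linear Map

Fix $r\le d$ and $\alpha\in(0,1)$, and let $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$. Applying the ITSPACE update to independent batches $\widehat\Sigma_0,\widehat\Sigma_1,\dots$ gives
$$Y_{t+1}=(1-\alpha)Y_t+\alpha\,\widehat\Sigma_t^{1/2}\operatorname{polar}(\widehat\Sigma_t^{1/2}Y_t),\qquad X_t=Y_tY_t^\top. \tag{1}$$
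Since $\widehat\Sigma^{1/2}\operatorname{polar}(\widehat\Sigma^{1/2}Y)=Z\operatorname{polar}(Z^\top Y)$, one step from $Y$ is
$$Y^+=\big((1-\alpha)I+\alpha T(X)\big)Y,\qquad T(X):=ZH(X)^{-1/2}Z^\top\succeq0. \tag{2}$$
The multiplier is invertible, so the rank of the factor never changes at any finite time.

## 4 Theoretical Properties

This section states the results. Appendix A contains the proofs.

### 4.1 Optimal Covariances at Every Budget

The *support* of a diagonal matrix is the set of indices of its nonzero entries. For $J\subseteq[d]$, let $X^J$ minimize $L$ over diagonal PSD matrices supported in $J$.

For a diagonal PSD matrix $X$ with support $J\ne[d]$, pick any $j\notin J$ and set
$$p(X):=\mathbb E\big[g_j^\top H(X)^{-1/2}g_j\big]\ \text{ if }|J|\ge n,\qquad p(X):=\infty\ \text{ if }|J|<n .$$
By symmetry, this does not depend on $j$. For $k<d$, define the threshold $\tau_k:=1/p(X^{[k]})$.

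**Proposition 4.1 (Optimal Covariances).** Each $X^J$ exists and is unique. The matrix $\bar X:=X^{[d]}$ is the unique minimizer of $L$ over all PSD matrices. Let $r_\star:=\operatorname{rank}\bar X$.

1. $X^{[r]}$ minimizes $L$ among PSD matrices of rank at most $r$. Its support is $[\min(r,r_\star)]$, and it equals $\bar X$ when $r\ge r_\star$.
2. For $k\le r_\star$ with $k<d$, we have $k<r_\star$ if and only if $\lambda_{k+1}>\tau_k$.

Thus directions enter in order of variance until the next eigenvalue fails to exceed the current threshold.

### 4.2 A Sum Rule and the Critical Rank

The threshold is defined through an implicit minimizer and a negative moment of a random matrix. The next identity relates it to the population spectrum.

**Theorem 4.2 (Sum Rule).** Let $n+1\le k\le r_\star$ and $k<d$. Let $s_1,\dots,s_n$ be the eigenvalues of $H(X^{[k]})^{1/2}$, and let $\zeta_1,\dots,\zeta_n$ be the coordinates of $g_{k+1}$ in a corresponding eigenbasis. Then
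$$\nu_k:=\sum_{i=1}^k\Big(1-\frac{\tau_k}{\lambda_i}\Big)=\frac{\mathbb E\sum_{b}\frac{\zeta_b^2}{s_b}\Big(1+\sum_{a\ne b}\frac{s_a}{s_a+s_b}\Big)}{\mathbb E\sum_b\frac{\zeta_b^2}{s_b}} . \tag{3}$$
In particular, $1\le\nu_k\le n$. In the Gaussian case, $\nu_k\ge(n+1)/2$.

The left side has $k$ terms, while the right side is a weighted average of numbers between $1$ and $n$. To read off the rank, define
$$D_j:=\sum_{i<j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big),\qquad R(\nu):=\max\{j\le d: D_j<\nu\}.$$
The sequence $D_j$ is nondecreasing and starts at $D_1=0$.

**Theorem 4.3 (Critical Rank).** We have
$$\max\{\min(d,n+1),\,R(1)\}\ \le\ r_\star\ \le\ R(n).$$
In particular, $r_\star=R(1)$ when $n=1$. In the Gaussian case,
$$R\Big(\frac{n+1}2\Big)\ \le\ r_\star\ \le\ R(n). \tag{4}$$
For every $n$, (4) fails for some $\Sigma$ if $(n+1)/2$ is replaced by a larger number or $n$ by a smaller one.

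### 4.3 Global Convergence and the Rate of Collapse

In the next two theorems, the eigenvalues of $\Sigma$ are distinct and $Y_0\in\mathbb R^{d\times r}$ is any fixed matrix of rank $r$. Limits are taken as $\alpha\to0$, with any horizon $K=K(\alpha)\ge\alpha^{-2}$.

**Theorem 4.4 (Global Convergence).** For every budget $r$, the iterates (1) satisfy
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\,W_2^2\big(X_t,X^{[r]}\big)\longrightarrow0 .$$

**Theorem 4.5 (Rate of Collapse).** Suppose $r>r_\star$, and let $x_j(X)$ be the $j$th largest eigenvalue of $X$. Then
$$\frac{1}{2\alpha K}\,\mathbb E\log x_{r_\star+1}(X_K)\longrightarrow-\Big(1-\frac{\lambda_{r_\star+1}}{\tau_{r_\star}}\Big).$$

The limit is negative except in the boundary case $\lambda_{r_\star+1}=\tau_{r_\star}$. Since the horizon is arbitrary, the convergence is uniform over $K\ge\alpha^{-2}$. Outside the boundary case, any sufficiently small *fixed* step therefore gives $\mathbb E\log x_{r_\star+1}(X_K)\le-c\alpha K$ for all large $K$, with $c>0$. The batch noise leaves no residual floor under the surplus eigenvalues.

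### 4.4 Other Sampling Models

**Remark 4.6 (Batches from the Model).** Suppose the target $\Sigma$ is known exactly and the batch is drawn from a linear Gaussian generator with covariance $X$. The expected covariance loss $\mathbb E\,W_2^2(X^{1/2}GG^\top X^{1/2},\Sigma)$ again equals $L(X)$, because $X^{1/2}\Sigma X^{1/2}$ and $SXS$ have the same spectrum. So (4) also bounds the rank of the optimal linear generator under the batchwise Fréchet loss, for any data distribution with covariance $\Sigma$.

**Remark 4.7 (Non-Elliptical Features).** Some distributional assumption is needed for exact rank loss. If features are uniform on the points $\pm\sqrt{d\lambda_i}\,e_i$ and $n=1$, the minimizer has full rank for every $\Sigma$. A softer bound holds for independent features from any law with covariance $\Sigma$: every minimizer, at every budget, satisfies $\operatorname{tr}(\Sigma^{-1}X)\le n$. Hence at most $2n$ principal directions keep half of their variance.

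## 5 Examples

Write $b=n+1$ for the batch size and assume $d\ge b$. Each statement below follows from Theorem 4.3 and holds for all elliptical batches.

**Power laws.** If $i^\beta\lambda_i$ is nonincreasing for some $\beta>0$, then $D_j\ge j-1-j/(\beta+1)$. Therefore, in every dimension,
$$b\le r_\star<(1+1/\beta)\,b .$$
For $\lambda_i=1/i$ we have $D_j=(j-1)/2$. With $d=2048$ and $b=32$, this gives $32\le r_\star\le62$, and the erased directions carry more than $42\%$ of the total variance.

**Geometric decay.** If $\lambda_{i+1}\le q\lambda_i$ with $q<1$, then $D_j>j-1/(1-q)$, so $b\le r_\star<b+q/(1-q)$. For $q\le1/2$, the critical rank equals the batch size.

**Nearly flat spectra.** In the example of Section 1, $D_{1024}=0$ and $D_{1025}=40.96\ge31$. Hence $r_\star=1024$, although the condition number is below $1.05$.

**Batches of two.** For $d=3$ and $b=2$, the third direction survives exactly when $1/\lambda_3<1/\lambda_1+1/\lambda_2$.

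## 6 Conclusion

When each BW update sees a fresh elliptical batch, the batch size and the spectrum impose a rank limit of their own. Streaming ITSPACE finds the optimal covariance within that limit and sheds any rank beyond it. Recovering the erased directions requires a change to the targets, such as larger batches or pooling covariances before alignment. The experiments of Na & Dy (2026) use fixed targets and are not affected.

For $n\ge2$, the exact rank still depends on the implicit quantity $\nu_k$. Theorem 4.4 assumes distinct eigenvalues and gives no rate in $\alpha$. A dimension-free rate, and a rank law for log-concave features, remain open.

## A Additional Theory: Proofs and Derivations

Positive constants $c,C$ may depend on $\Sigma$, the law of $G$ and $Y_0$, but not on $\alpha$ or $K$. We write $\bar T(X)=\mathbb E\,T(X)$, entrywise where the expectation exists. If $X$ is diagonal and $T(X)$ is integrable, flipping signs of rows of $G$ shows that $\bar T(X)$ is diagonal.

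### A.1 Continuity and Moments of the Transport Matrix

Suppose $d>n$. For an orthogonal projection $\Pi$ of rank $k\ge n$, put
$$\sigma_\Pi:=\min_{v\ne0}|\Pi Gv|/|Gv| .$$
This depends only on the range of $G$, which is uniformly distributed and independent of $G^\top G$. Its law can therefore be computed with $G$ standard Gaussian and $\Pi$ selecting the first $k$ rows $G_k$. Then $\sigma_\Pi^{-1}=\|GG_k^\dagger\|$, and the norm of each row of $G_k^\dagger$ is distributed as $1/\chi_{k-n+1}$. If $k=n$, the matrix $GG_n^{-1}$ has a Cauchy entry. Using Hölder's inequality for the first claim, we get
$$\mathbb E\,\sigma_\Pi^{-7/4}<\infty\ \text{ if }k\ge n+1,\qquad \mathbb E\,\sigma_\Pi^{-1}=\infty\ \text{ if }k=n. \tag{5}$$

**Lemma A.1.** Let $X_*\succeq0$ have rank $k$.

(a) We have $|T(X)X|\le|Z|\,\|X\|^{1/2}$. Almost surely, $X\mapsto T(X)X$ is continuous at $X_*$, and so is $T$ if $k\ge n$.

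(b) If $k\ge n+1$, then $\mathbb E|T(X)|^{7/4}$ is bounded and $\bar T$ is continuous near $X_*$.

(c) Let $X_*$ be diagonal with support $J\ne[d]$. Then $p(X_*)<\infty$ if and only if $k\ge n+1$. If $k\ge n$ and $v\neq0$ vanishes on $J$, then $\mathbb E[v^\top T(X_*)v]=p(X_*)\,v^\top\Sigma v$.

*Proof.* (a) The identity $T(X)X=Z\operatorname{polar}(Z^\top X^{1/2})X^{1/2}$ gives the bound. Almost surely, $A=Z^\top X_*^{1/2}$ has rank $\min(n,k)$. Any limit of the polar factors as $X\to X_*$ is a subgradient of the nuclear norm at $A$. It therefore equals $\operatorname{polar}(A)+O$ with $A^\top O=0$ and $OA^\top=0$ (Watson, 1992). If $k\ge n$, this forces $O=0$, and $H(X_*)$ is invertible. If $k<n$, then $A^\top$ and $X_*$ have the same range, so $OX_*^{1/2}=0$.

(b) Near $X_*$ we have $SXS\succeq c\Pi$ for some rank-$k$ projection $\Pi$, so $H\succeq c\,\sigma_\Pi^2G^\top G$. Operator monotonicity of the square root gives $\|T\|\le C\|G\|/\sigma_\Pi$. Independence and (5) give the moment bound. Continuity of $\bar T$ follows from (a) and uniform integrability.

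(c) The formula follows by rotating the rows of $G$ outside $J$, which leaves $H$ unchanged. By (b), only the case $k=n$ of the first claim remains. Let $\Pi$ project onto the coordinates in $J$. The smallest eigenvalue of $H$ is at most $C\sigma_\Pi^2\|G\|^2$, so
$$\sum_{i=1}^d g_i^\top H^{-1/2}g_i\ \ge\ c\,\frac{s_{\min}(G)^2}{\|G\|\,\sigma_\Pi}.$$
The right side has infinite mean by (5) and independence. The terms with $i\in J$ have finite mean by (a), and each of the others has mean $p(X_*)$. ∎

### A.2 Optimal Covariances

*Proof of Proposition 4.1.* The function $\operatorname{tr}H^{1/2}$ is strictly concave on the PSD cone, and $H(X)\ne H(X')$ almost surely when $X\ne X'$. So $L$ is strictly convex. It is also continuous and coercive, and hence has a unique minimizer on every nonempty closed convex set of PSD matrices.

Let $X$ be diagonal with support $J$. Difference quotients of a concave function are monotone, so we may differentiate under the expectation:
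$$\frac{\partial L}{\partial X_{jj}}=1-\bar T_{jj}\quad(j\in J),\qquad \frac{\partial^+L}{\partial X_{jj}}=1-\lambda_j\,p(X)\quad(j\notin J). \tag{6}$$
When $|J|<n$, the right derivative is $-\infty$ because $z_j$ almost surely lies outside the range of $H$. Averaging the tangent inequality for $\operatorname{tr}H^{1/2}$ gives
$$L(X')\ge L(X)+\sum_j(1-\bar T_{jj})(X'_{jj}-X_{jj}). \tag{7}$$
This holds for diagonal $X'\succeq0$ supported in $J$, with the sum taken over $J$. If $|J|\ge n+1$, it holds for all diagonal $X'\succeq0$.

Now let $X\succeq0$ have rank at most $k$, and let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $SXS$. By rotation invariance, $\mathbb E\operatorname{tr}H(X)^{1/2}$ depends only on $\gamma$. Von Neumann's trace inequality gives $\operatorname{tr}X=\operatorname{tr}(\Sigma^{-1}SXS)\ge\sum_i\gamma_i/\lambda_i$. Hence
$$L(X)\ge L\big(\operatorname{diag}(\gamma_i/\lambda_i)\big).$$
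So $X^{[k]}$ is optimal among matrices of rank at most $k$. Applying the same inequality to $X^{[k]}$ and using uniqueness shows that its support is $[l]$ for some $l\le k$.

If $l<d$, then (6) and (7) show that $X^{[k]}=\bar X$ if and only if $\lambda_{l+1}\,p(X^{[k]})\le1$. When $l<k$, this condition holds by optimality in coordinate $l+1$, so $l=r_\star$. Both assertions follow. ∎

### A.3 The Sum Rule and the Rank Bounds

*Proof of Theorem 4.2.* Write $H=\sum_{i\le k}\gamma_ig_ig_i^\top$ with $\gamma_i=\lambda_iX^{[k]}_{ii}$, and put $g=g_{k+1}$. By (6) and the definition of $\tau_k$,
$$\mathbb E[g_i^\top H^{-1/2}g_i]=1/\lambda_i\quad(i\le k),\qquad \mathbb E[g^\top H^{-1/2}g]=1/\tau_k<\infty. \tag{8}$$

Fix $\varepsilon>0$ and $i\le k$, and let $\phi=(H+\varepsilon I)^{-1/2}$. Rotate the pair $(g_i,g)$ to
$$(g_i\cos\theta+g\sin\theta,\ \ g\cos\theta-g_i\sin\theta).$$
Conditionally on $G^\top G$, the matrix $G$ is bounded and its law is unchanged by this rotation. So the derivative of $g_i^\top\phi\,g$ at $\theta=0$ has conditional mean zero.

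Work in an eigenbasis of $H$, with eigenvalues $\eta_a$, and temporarily set $s_a=\sqrt{\eta_a+\varepsilon}$. At $\theta=0$,
$$\dot H=\gamma_i(g_ig^\top+gg_i^\top),\qquad \dot\phi_{ab}=-\frac{\dot H_{ab}}{s_as_b(s_a+s_b)} .$$
The derivative of $g_i^\top\phi\,g$ is therefore
$$g^\top\phi\,g-g_i^\top\phi\,g_i-\gamma_i\sum_{a,b}\frac{g_{ia}^2\zeta_b^2+g_{ia}g_{ib}\zeta_a\zeta_b}{s_as_b(s_a+s_b)} .$$
Sum over $i\le k$, use $\sum_i\gamma_ig_{ia}g_{ib}=\eta_a\delta_{ab}$, and take expectations:
$$\sum_{i\le k}\mathbb E\big[g^\top\phi\,g-g_i^\top\phi\,g_i\big]=\mathbb E\sum_b\frac{\zeta_b^2}{s_b}\Big(\frac{\eta_b}{2s_b^2}+\sum_a\frac{\eta_a}{s_a(s_a+s_b)}\Big).$$
The bracket is at most $n$, so (8) justifies dominated convergence as $\varepsilon\to0$. The left side tends to $\sum_{i\le k}(1/\tau_k-1/\lambda_i)$, and the bracket tends to $1+\sum_{a\ne b}s_a/(s_a+s_b)$. Dividing by $1/\tau_k=\mathbb E\sum_b\zeta_b^2/s_b$ gives (3).

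In the Gaussian case, $g$ is independent of $H$, so each $\zeta_b^2$ in (3) may be replaced by $1/n$. For $a\ne b$,
$$\frac{s_a}{s_b(s_a+s_b)}+\frac{s_b}{s_a(s_a+s_b)}=\frac{s_a^2+s_b^2}{s_as_b(s_a+s_b)}\ \ge\ \frac12\Big(\frac1{s_a}+\frac1{s_b}\Big).$$
Summing over unordered pairs gives $\nu_k\ge1+(n-1)/2$. ∎

*Proof of Theorem 4.3.* By Lemma A.1(c), $\tau_k=0$ whenever $k\le n$ and $k<d$. Proposition 4.1 then gives $r_\star\ge\min(d,n+1)$. For $n+1\le k\le r_\star$ with $k<d$, it also gives
$$k<r_\star\iff\lambda_{k+1}>\tau_k\iff D_{k+1}<\nu_k. \tag{9}$$

*Upper bound.* If $r_\star\le n+1$, then $D_{r_\star}<n$ because it has at most $n$ terms, each below $1$. Otherwise, (9) with $k=r_\star-1$ gives $D_{r_\star}<\nu_k\le n$. So $r_\star\le R(n)$.

*Lower bounds.* These are trivial if $r_\star=d$. Otherwise, (9) with $k=r_\star$ gives $D_{r_\star+1}\ge\nu_{r_\star}$, and Theorem 4.2 applies.

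*Optimality.* Take $d=n+1$ and $\lambda=(1,\dots,1,\varepsilon)$. Then $r_\star=n+1$ and $D_{n+1}=n(1-\varepsilon)$, so the constant $n$ cannot be lowered.

For the other constant, fix $\nu>(n+1)/2$ and take $d=k+1$ and $\lambda=(1,\dots,1,1-\nu/k)$ with $k$ large. Then $r_\star\ge R(1)\ge k$ and $D_{k+1}=\nu$. By uniqueness, $X^{[k]}$ is a multiple of the identity on $[k]$. The ratio (3) is scale invariant, so we may take $H$ to be $1/k$ times an $n\times n$ standard Wishart matrix with $k$ degrees of freedom. As $k\to\infty$, $H\to I$ in probability, and $\mathbb E\operatorname{tr}H^{-1}=nk/(k-n-1)$ stays bounded. Uniform integrability gives $\nu_k\to(n+1)/2$. By (9), $r_\star=k$ for large $k$, so $(n+1)/2$ cannot be raised. ∎

### A.4 The Mean Update and Its Stationary Points

In Sections A.4–A.8, the eigenvalues of $\Sigma$ are distinct, $Y$ has full column rank and $X=YY^\top$. Expectations of one-step quantities are over the batch. Put
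$$B=T(X)Y,\qquad h=h(Y)=\mathbb EB-Y,\qquad \mu_\alpha=\frac1K\sum_{t<K}\operatorname{Law}(Y_t).$$
Let $y_i,h_i\in\mathbb R^r$ be the rows of $Y$ and $h$. Since $|B|\le|Z|$, convexity gives $\mathbb E|Y_t|^2\le\max(|Y_0|^2,\operatorname{tr}\Sigma)$. We repeatedly use the telescoping identity
$$\int\big(\mathbb EV(Y^+)-V(Y)\big)\,d\mu_\alpha=\frac{\mathbb EV(Y_K)-V(Y_0)}K,\qquad \frac1K\le\alpha^2. \tag{10}$$

Let $F(Y)=L(YY^\top)$. The matrix $\mathbb EB$ is a subgradient of $Y\mapsto\mathbb E\|Z^\top Y\|_*$. This gives the averaged form of the majorizer of Na & Dy (2026):
$$F(Y')\le F(Y)-2\langle h,Y'-Y\rangle+|Y'-Y|^2. \tag{11}$$
Take $Y'=Y^+=Y+\alpha(B-Y)$ and use (10) and $F\ge0$ to obtain
$$\int|h|^2\,d\mu_\alpha\le C\alpha. \tag{12}$$

**Row structure.** Let $M=Y^\top\Sigma Y$, let $G_r$ consist of the first $r$ rows of $G$, and set
$$P=P(M):=\mathbb E\big[G_r(G_r^\top MG_r)^{-1/2}G_r^\top\big].$$
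Rotation invariance gives $P(UMU^\top)=UP(M)U^\top$ for $U\in O(r)$, so $P$ commutes with $M$. Write $SY=QM^{1/2}$ with $Q^\top Q=I$. Then $B=SG\operatorname{polar}(G^\top QM^{1/2})$. The reflection $2QQ^\top-I$ shows that the component $(I-QQ^\top)G$ contributes zero to the mean. Hence
$$\mathbb EB=SQPM^{1/2}=\Sigma YP,\qquad h_i=(\lambda_iP-I)y_i. \tag{13}$$
Computing $y_i^\top Py_j$ from row $i$ and from row $j$ gives
$$(\lambda_i-\lambda_j)X_{ij}=\lambda_j\,y_j^\top h_i-\lambda_i\,y_i^\top h_j. \tag{14}$$

**Lemma A.2.** Let $\mathcal C$ be the finite set of matrices $X^J$ with $|J|\le r$ and support exactly $J$. For every $\delta>0$,
$$\mu_\alpha\{\operatorname{dist}(X,\mathcal C)\ge\delta\}\le C_\delta\,\alpha .$$

*Proof.* Consider a sequence of factors with $h\to0$. It is bounded, because $|h|\ge|Y|-\mathbb E|Z|$. By (14), every limit point $X_*$ of the covariances is diagonal. Since $hY^\top=\mathbb E[T(X)X]-X$, Lemma A.1(a) gives $\mathbb E[T(X_*)X_*]=X_*$. So $\bar T_{jj}=1$ on the support of $X_*$, and $X_*\in\mathcal C$ by (7). Thus $|h|$ is bounded away from zero on the set in the statement, and (12) finishes the proof. ∎

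Consequently, every sequence $\alpha\to0$ has a subsequence along which the law of $X$ under $\mu_\alpha$ converges to a probability measure $\pi$ on $\mathcal C$. We will show that $\pi$ is the point mass at $X^{[r]}$.

### A.5 Repulsion and Incorrect Supports

**Lemma A.3 (Repulsion).** Fix $X_*\in\mathcal C$ and $\theta>0$. Let $u(Y)$ be a vector-valued function and $\xi=\xi(Y,Z)$ a random vector, neither depending on $\alpha$. Suppose the following hold for $X$ near $X_*$.

1. $|u|\le C$, $\ \mathbb E|\xi|^{7/4}\le C$, and $\mathbb E|u(Y^+)-u(Y)-\alpha\xi|\le C\alpha^{7/4}$.
2. If $|u|\le\theta$, then $\langle u,\mathbb E\xi\rangle\ge c|u|^2-o(1)|u||h|$, where $o(1)\to0$ as $X\to X_*$.
3. Every sequence of factors with $X\to X_*$ and $u\to0$ has a subsequence along which $\xi$ converges almost surely to an almost surely nonzero limit.

Then, for every $\theta'<\theta$,
$$\lim_{\delta\to0}\limsup_{\alpha\to0}\mu_\alpha\{|X-X_*|\le\delta,\ |u|\le\theta'\}=0 .$$

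*Proof.* Let $v(u)=\sqrt{\alpha+|u|^2}$. This function is convex and 1-Lipschitz, and its Hessian is at least $\alpha v^{-3}I$. We first show that if $|X-X_*|\le\delta$ and $|u|\le\theta$, with $\delta$ and $\alpha$ small, then
$$\mathbb E\,v(u+\alpha\xi)-v(u)\ge c\,\alpha^{3/2}-\epsilon(\delta)\,\alpha|h|. \tag{15}$$
Here $\epsilon(\delta)\to0$ as $\delta\to0$, and $c$ does not depend on $\delta$.

By condition 2, the linear Taylor term has mean at least $c\alpha|u|^2/v-\epsilon(\delta)\alpha|h|$. The remainder is nonnegative, so (15) holds when $|u|\ge\sqrt\alpha$. Suppose $|u|<\sqrt\alpha$. The Hessian is at least $c\alpha^{-1/2}I$ within distance $\sqrt\alpha$ of $u$, and the remainder is nondecreasing along rays from $u$. It is therefore at least $c\alpha^{3/2}\min(|\xi|,1)^2$. By condition 3, $\mathbb E\min(|\xi|,1)^2$ is bounded away from zero. This proves (15).

Choose a smooth $\psi$ with $0\le\psi'\le1$ that is the identity on a neighborhood of $[0,\theta']$ and constant on $[\theta,\infty)$. Choose a smooth cutoff $\chi(X)\in[0,1]$ that equals $1$ for $|X-X_*|\le\delta$ and $0$ for $|X-X_*|\ge2\delta$. We bound the expected increment of the bounded function $V=\chi\cdot\psi(v(u))\ge0$ in three regions.

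- If $|X-X_*|\ge2\delta$, it is nonnegative.
- If $\delta<|X-X_*|<2\delta$, it is at least $-C_\delta\alpha$ by condition 1. For small $\delta$, this region has mass at most $C_\delta\alpha$ by Lemma A.2.
- If $|X-X_*|\le\delta$, then $\mathbb E[1-\chi(X^+)]\le C_\delta\alpha^2$. Also $|\psi(v+\eta)-\psi(v)-\psi'(v)\eta|\le C|\eta|^{7/4}$, and $\psi'(v)=0$ when $|u|>\theta$. By condition 1 and (15), the expected increment is at least
$$c\,\alpha^{3/2}\mathbf 1\{|u|\le\theta'\}-\epsilon(\delta)\alpha|h|-C_\delta\alpha^{7/4}.$$

Apply (10), divide by $\alpha^{3/2}$, and use $\int|h|\,d\mu_\alpha\le C\sqrt\alpha$ from (12). The mass in the statement is at most $C\epsilon(\delta)+C_\delta\alpha^{1/4}$. ∎

**Lemma A.4.** The measure $\pi$ is supported on $\{X^{[k]}:0\le k\le\min(r,r_\star)\}$.

*Proof.* Let $X_*=X^J\in\mathcal C$, and suppose that $i<j$ with $i\notin J$ and $j\in J$. Take
$$u=X_{ij},\qquad \xi=(TX+XT-2X)_{ij}.$$
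The remainder in condition 1 is at most $\alpha^2|B-Y|^2$, so that condition holds. By (14),
$$\mathbb E\xi=y_j^\top h_i+y_i^\top h_j=\Big(\frac{\lambda_i}{\lambda_j}-1\Big)u+\Big(\frac{\lambda_i}{\lambda_j}+1\Big)y_i^\top h_j .$$
Since $\lambda_i>\lambda_j$ and $|y_i|^2=X_{ii}\to0$, condition 2 holds. By Lemma A.1(a),
$$\xi\to(X_*)_{jj}\,z_i^\top H(X_*)^{-1/2}z_j .$$
The vector $H(X_*)^{-1/2}z_j$ is almost surely nonzero and does not involve $z_i$. Since $Z$ has a density, condition 3 holds. As $u\to0$ when $X\to X_*$, Lemma A.3 gives $\pi\{X_*\}=0$. Proposition 4.1 identifies the remaining elements of $\mathcal C$. ∎

### A.6 Alignment of the First Surplus Direction

Near $X^{[k]}$ with $k<r$, the remaining $r-k$ singular values of $Y$ may be arbitrarily small. We track them through minors.

For $j\le r$, let $m_j(X)=\sum_{|I|=j}\det X_{II}$ and
$$\Omega_j(X):=X\,\nabla\log m_j(X).$$
In every orthonormal basis, $(\Omega_j)_{ii}=\sum_{I\ni i}\det X_{II}/m_j(X)$. The matrix $\Omega_j$ commutes with $X$, has range inside that of $X$, and satisfies $0\preceq\Omega_j\preceq I$ and $\operatorname{tr}\Omega_j=j$. The derivative of $\log m_j$ along $\dot Y=AY$ is $2\operatorname{tr}(A\Omega_j)$.

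Let $k\le r_\star$ and $k<r$. As $X\to X^{[k]}$, the eigenvalues of $\Omega_{k+1}$ on the top $k$ eigenvectors of $X$ are $1-O(x_{k+1}(X))$. So every limit point of $\Omega_{k+1}$ has the form
$$I_k\oplus\omega,\qquad\omega\succeq0,\quad\operatorname{tr}\omega=1. \tag{16}$$
If also $k\ge n+1$, then Lemma A.1 and (6) give, with $p=1/\tau_k$,
$$\bar T(X)\to\operatorname{diag}(1,\dots,1,p\lambda_{k+1},\dots,p\lambda_d),\qquad h\to0. \tag{17}$$
Combining these,
$$\operatorname{tr}\big((\bar T-I)\Omega_{k+1}\big)=p\sum_{l>k}\lambda_l(\Omega_{k+1})_{ll}-1+o(1). \tag{18}$$

**Lemma A.5 (Alignment).** Let $n+1\le k\le r_\star$ and $k<r$. For every $\theta<1$,
$$\lim_{\delta\to0}\limsup_{\alpha\to0}\mu_\alpha\big\{|X-X^{[k]}|\le\delta,\ (\Omega_{k+1})_{k+1,k+1}\le\theta\big\}=0 .$$

*Proof.* Write $\Omega=\Omega_{k+1}$. If $d=k+1$, then $\Omega=I$, so assume $d\ge k+2$. Let $\wedge Y$ be the matrix of minors of $Y$ of order $k+1$, and set $N=\wedge Y/|\wedge Y|$. By Cauchy–Binet, its rows satisfy $|N_I|^2=\det X_{II}/m_{k+1}(X)$. We apply Lemma A.3 to
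$$u=N_{[k+1]} .$$
By (16), $N_I\to0$ unless $I\supseteq[k]$. Hence $|u|^2\le\Omega_{k+1,k+1}\le|u|^2+o(1)$, and it suffices to verify the three conditions for every $\theta<1$.

*Condition 1.* Put $A=\alpha(T-I)$. Then $u(Y^+)$ is a row of the normalization of $\wedge(I+A)\,N$. This is bounded by $1$, and it is smooth in $(A,N)$ on the compact set $\|A\|\le1/2$, $|N|=1$. Let $\alpha\xi$ be its linear term in $A$. Then $|\xi|\le C|T-I|$, and the remainder is at most $C\min(|A|^2,|A|)\le C|A|^{7/4}$. Now apply Lemma A.1(b).

*Condition 3.* Pass to a subsequence with $N\to N^*$. The vector $\xi$ is a sum of multiples of $u$ and terms $\pm T_{il}N_{([k+1]\setminus\{i\})\cup\{l\}}$ with $i\le k+1<l$. When $u\to0$, only the terms with $i=k+1$ survive, so
$$\xi\to\sum_{l\ge k+2}\big(z_{k+1}^\top H(X^{[k]})^{-1/2}z_l\big)\,N^*_{[k]\cup\{l\}} .$$
The squared norms of these rows of $N^*$ sum to $1$, and $H(X^{[k]})$ involves only $z_1,\dots,z_k$. Since $Z$ has a density, the limit is almost surely nonzero.

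*Condition 2.* Let a dot denote the derivative along $\dot Y=h=(\bar T-I)Y$, so that $\mathbb E\xi=\dot u$. Let $w$ be the component of $y_{k+1}$ orthogonal to $y_1,\dots,y_k$, and set $\rho^2=m_{k+1}(X)/\det X_{[k][k]}$. Then $|u|=|w|/\rho$ and $\rho\to0$.

We record three facts.

- We have $w=Y^\top q$, where $q-e_{k+1}$ is supported in $[k]$ and equals $-X_{[k][k]}^{-1}X_{[k],k+1}$ there. By (14), $|q-e_{k+1}|\le C|h|$.
- The vector $Yw$ vanishes on $[k]$, and $|Yw|\le\rho|w|$. Indeed, for $l>k$ the squared distance from $y_l$ to the span of $y_1,\dots,y_k$ is $\det X_{II}/\det X_{[k][k]}$ with $I=[k]\cup\{l\}$, and these ratios sum to at most $\rho^2$.
- We have $w^\top Pw=(p+o(1))|w|^2$. Indeed, by the previous fact, any joint limit $(M_*,w_*)$ of $(M,w/|w|)$ has $M_*w_*=0$. By Lemma A.1(b), applied with $SXS=M\oplus0$, the map $P$ is continuous at $M_*$. The nonzero eigenvalues of $M_*$ are $\lambda_iX^{[k]}_{ii}$, so by equivariance $P(M_*)$ acts as $p$ on the kernel of $M_*$.

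The vector $q$ minimizes $|Y^\top q|^2$ over $e_{k+1}+\operatorname{span}(e_1,\dots,e_k)$, so the derivative of $|w|^2/2$ is $q^\top hw$. Using $\Sigma YP=\bar TY$ from (13),
$$q^\top hw=\lambda_{k+1}w^\top Pw-|w|^2+q^\top(I-\lambda_{k+1}\Sigma^{-1})\,\bar T\,Yw .$$
The vector $(I-\lambda_{k+1}\Sigma^{-1})q$ is supported in $[k]$ and has norm at most $C|h|$. So the last term involves only the off-diagonal block of $\bar T$, which is $o(1)$ by (17). Therefore
$$q^\top hw/\rho^2=(p\lambda_{k+1}-1+o(1))|u|^2+o(1)|u||h| .$$
Since $h\to0$, the derivative of $\log\det X_{[k][k]}$ is $o(1)$. Then (16) and (18) give
$$\dot\rho/\rho\le p\lambda_{k+1}-1-p(\lambda_{k+1}-\lambda_{k+2})(1-|u|^2)+o(1).$$
Finally $\langle u,\dot u\rangle=q^\top hw/\rho^2-|u|^2\dot\rho/\rho$, so
$$\langle u,\dot u\rangle\ge\big[p(\lambda_{k+1}-\lambda_{k+2})(1-|u|^2)-o(1)\big]|u|^2-o(1)|u||h| .$$
This is condition 2 for every $\theta<1$. ∎

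### A.7 Global Convergence

Let $\Delta_j=\log m_j(X^+)-\log m_j(X)$. In an eigenbasis of $T$, with eigenvalues $t_i\ge0$, the update (2) multiplies $\det X_{II}$ by
$$\prod_{i\in I}(1-\alpha+\alpha t_i)^2\ge(1-\alpha)^{2j}\Big(1+2\alpha\sum_{i\in I}t_i\Big).$$
Summing over $I$ gives the first inequality below. The second follows from (10), $m_j(X)\le(\operatorname{tr}X)^j$ and Jensen's inequality.
$$\Delta_j\ge2j\log(1-\alpha)+\log\big(1+2\alpha\operatorname{tr}(T\Omega_j)\big),\qquad\int\mathbb E\Delta_j\,d\mu_\alpha\le C\alpha^2. \tag{19}$$

*Proof of Theorem 4.4.* Let $k$ be the smallest index with $\pi\{X^{[k]}\}>0$, and suppose that $k<\min(r,r_\star)$. Write $\Omega=\Omega_{k+1}$. Pass to a subsequence along which the joint law of $(X,\Omega)$ converges. By Skorokhod's theorem, realize these pairs so that they converge almost surely to a limit $(X_*,\Omega_*)$, independently of $Z$. Dividing (19) by $2\alpha$ and applying Fatou's lemma gives
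$$\mathbb E\big[\liminf\operatorname{tr}(T(X)\Omega)\big]\le k+1. \tag{20}$$
We evaluate the left side conditionally on the convergent sequence. By Lemma A.4 there are four cases.

*Case 1: $X_*=X^{[l]}$ with $l>k$.* Here $\nabla\log m_{k+1}$ is continuous at $X_*$, so Lemma A.1(a) shows that the trace tends to $\operatorname{tr}(T(X_*)\Omega_*)$. The matrix $\Omega_*$ is diagonal and supported in $[l]$, where $\bar T_{ii}=1$. The conditional mean is $k+1$.

*Case 2: $X_*=X^{[k]}$ and $k\ge n+1$.* By (16) and Lemma A.5, $\Omega_*=I_{k+1}\oplus0$ almost surely. The conditional mean is $k+\lambda_{k+1}/\tau_k$, which exceeds $k+1$ by Proposition 4.1.

*Case 3: $X_*=X^{[k]}$ and $k=n$.* We still have $T(X)\to T(X_*)$. By (16) and Lemma A.1(c), the conditional mean is infinite.

*Case 4: $X_*=X^{[k]}$ and $k<n$.* If $v$ lies in the range of $\Omega$, then $Z^\top v$ lies in the range of $H(X)$. Applying Cauchy–Schwarz to each eigenvector of $\Omega$ gives, for every $\eta\in\mathbb R^n$,
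$$(Z\eta)^\top\Omega\,(Z\eta)\le\operatorname{tr}(T\Omega)\cdot\eta^\top H(X)^{1/2}\eta .$$
By (16), the range of $\Omega_*$ contains some $v\ne0$ that vanishes on $[k]$. Almost surely $z_1,\dots,z_k,Z^\top v$ are linearly independent. Choose $\eta$ orthogonal to $z_1,\dots,z_k$ but not to $Z^\top v$. The left side then has a positive limit, while $\eta^\top H(X)^{1/2}\eta\to0$. So $\operatorname{tr}(T\Omega)\to\infty$.

The conditional mean is always at least $k+1$, and it is larger on the event $X_*=X^{[k]}$, which has positive probability. This contradicts (20). Hence every subsequential limit $\pi$ is the point mass at $X^{[\min(r,r_\star)]}=X^{[r]}$.

Finally, $W_2^2(X,X^{[r]})$ is continuous and at most $|Y|^2+C$. When $|Y|\ge2\mathbb E|Z|$ we have $|Y|\le2|h|$, so this region contributes $O(\alpha)$ by (12). Weak convergence handles the remaining bounded region. ∎

### A.8 The Rate of Collapse

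*Proof of Theorem 4.5.* Put $k=r_\star<r$. Then $k\ge n+1$ by Theorem 4.3. Since $x_1\cdots x_j\le m_j\le2^dx_1\cdots x_j$, the quantity $\log x_{k+1}$ differs from $\log m_{k+1}-\log m_k$ by a bounded amount. By (10), it suffices to show that
$$\frac1{2\alpha}\int\mathbb E\Delta_k\,d\mu_\alpha\to0,\qquad\frac1{2\alpha}\int\mathbb E\Delta_{k+1}\,d\mu_\alpha\to\frac{\lambda_{k+1}}{\tau_k}-1. \tag{21}$$
Fix a neighborhood $\mathcal U$ of $\bar X$ on which Lemma A.1(b) applies and whose closure contains no other point of $\mathcal C$.

*Inside $\mathcal U$.* Put $A=\alpha(T-I)$. For $\alpha\le1/2$ we have $I+A\succeq I/2$, so $|\Delta_j|\le C|A|$. The Taylor argument in Lemma A.5 then gives
$$\mathbb E\Delta_j=2\alpha\operatorname{tr}\big((\bar T-I)\Omega_j\big)+O(\alpha^{7/4})\quad\text{on }\mathcal U .$$
The law of $X$ converges to the point mass at $\bar X$, where $\Omega_k=I_k\oplus0$. By (17), (18) and Lemma A.5, the integrals over $\mathcal U$ have the limits in (21).

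*Outside $\mathcal U$.* It remains to show that both integrals over $\mathcal U^c$ are $o(\alpha)$. Since $\mu_\alpha(\mathcal U^c)\to0$, the first inequality in (19) bounds them below by $-o(\alpha)$. The second inequality in (19), together with the result inside $\mathcal U$, gives
$$\int_{\mathcal U^c}\mathbb E\Delta_k\,d\mu_\alpha=o(\alpha). \tag{22}$$
We finish by proving the pointwise comparison
$$\mathbb E\Delta_{k+1}\le C\,(\mathbb E\Delta_k+C\alpha). \tag{23}$$

Let $\Pi$ and $\Pi'$ project onto the top $k$ eigenvectors of $X$ and onto the range of $S\Pi$, respectively. Then $\Omega_k\succeq2^{-d}\Pi$. The top eigenvector of $T$ lies in the range of $Z$, so
$$\operatorname{tr}(T\Omega_k)\ge c\,\sigma_{\Pi'}^2\|T\| . \tag{24}$$
Write $G=Q_G\Gamma$, where $\Gamma=(G^\top G)^{1/2}$ and $Q_G$ is an independent, uniformly distributed orthonormal $n$-frame. Let $\kappa^{-2}$ be the smallest eigenvalue of $Q_G^\top SXSQ_G$. We need two estimates.

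First, $\|T\|\le C\kappa\|\Gamma\|$, by the operator monotonicity argument of Lemma A.1(b). Conversely, let $f$ be a unit eigenvector for $\kappa^{-2}$. Since $H^{-1}\succeq\kappa^2\Gamma^{-1}ff^\top\Gamma^{-1}$, we have $\Gamma H^{-1/2}\Gamma\succeq\kappa ff^\top/|\Gamma^{-1}f|$. Hence
$$c\,\kappa\,s_{\min}(\Gamma)\le\|T\|\le C\kappa\|\Gamma\| . \tag{25}$$

Second, $\mathbb E\kappa^{3/2}\le C(\mathbb E\kappa)^{3/2}$, uniformly in $X$. To see this, let $\gamma_n$ be the $n$th largest eigenvalue of $SXS$, and let $\Pi_n$ project onto its top $n$ eigenvectors. Interlacing and $SXS\succeq\gamma_n\Pi_n$ give
$$\gamma_n^{-1/2}\le\kappa\le\gamma_n^{-1/2}/\sigma_{\Pi_n}. \tag{26}$$
When $\gamma_{n+1}$ is comparable to $\gamma_n$, (5) gives the claimed moment bound. For widely separated $\gamma_n$ and $\gamma_{n+1}$ it is not available, and we replace (23) by the following weaker bound, which needs only (26) and is enough.

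Put $a=\alpha\gamma_n^{-1/2}$. By (19) and (24)–(26), restricted to an event of fixed positive probability on which $\sigma_{\Pi'}$ and $s_{\min}(\Gamma)$ are bounded below, $\mathbb E\Delta_k\ge c\,\mathbb E\log(1+\alpha\,\sigma_{\Pi'}^2\kappa)-C\alpha$. By (25) and Jensen's inequality in $\Gamma$, $\mathbb E\Delta_{k+1}\le C\,\mathbb E\log(1+\alpha\kappa)$. So (23) follows once we show
$$\mathbb E\log(1+\alpha\kappa)\le C\,\mathbb E\log(1+\alpha\,\sigma_{\Pi'}^2\kappa). \tag{27}$$

Both sides depend only on the range of $G$, so take $G$ standard Gaussian. Rotate so that $SXS=\operatorname{diag}(\gamma_i)$, and let $\kappa_0^{-2}$ be the smallest eigenvalue of $H=G^\top SXSG$. Let $\varphi(x)=\log(1+\alpha x)$, which is increasing and subadditive, with $\varphi(cx)\le\max(1,c)\varphi(x)$. Since $s_{\min}(\Gamma)\kappa_0\le\kappa\le\|\Gamma\|\kappa_0$ and $\kappa$ is independent of $\Gamma$, we have $\mathbb E\varphi(\kappa)\le C\,\mathbb E\varphi(\kappa_0)$. Put $\beta=((H^{-1})_{11})^{1/2}\le\kappa_0$. By exchangeability of columns, $\mathbb E\varphi(\kappa_0)\le n\,\mathbb E\varphi(\beta)$.

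Let $G^{(1)}$ be the first column of $G$ and $G'$ the others. Then $\beta^{-2}=G^{(1)\top}A'G^{(1)}$, where
$$A'=SXS-SXSG'(G'^\top SXSG')^{-1}G'^\top SXS$$
vanishes on the range of $G'$. Its eigenvalues $\gamma_i'$ satisfy $\gamma_i'\ge\gamma_{i+n-1}$ by interlacing. They also satisfy $\gamma_i'\le C\gamma_{i+n-1}$ on the event $\mathcal E_1$ that $\|G'\|\le C$ and the top square block of $G'$ has smallest singular value at least $c$. Indeed, on $\mathcal E_1$ we can cancel the first $n-1$ coordinates of any vector by a bounded combination of the columns of $G'$, so $A'\preceq B'^\top\operatorname{diag}(0,\dots,0,\gamma_n,\dots,\gamma_d)B'$ with $\|B'\|\le C$. Hence $\mathbb E[\varphi(\beta)\mid G']\le\Phi$ always, and $\mathbb E[\varphi(\beta)\mid G']\ge c\Phi$ on $\mathcal E_1$, where
$$\Phi:=\mathbb E\,\varphi\Big(\big(\textstyle\sum_{i\ge n}\gamma_i\,\mathsf g_i^2\big)^{-1/2}\Big)$$
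and the $\mathsf g_i$ are independent standard normals. In particular, $\mathbb E\varphi(\kappa)\le C\Phi$.

Intersect $\mathcal E_1$ with the event $s_{\min}(\Pi'G')\ge c$, choosing the constants so that the intersection has probability at least $1/2$. (For $n=1$ there is nothing to condition on.) Fix such a $G'$, and tilt the law of $G^{(1)}$ by the weight $\varphi(\beta)$. In an eigenbasis of $A'$, the weight is nonincreasing in each $|G^{(1)}_i|$, so the tilted second moment of $G^{(1)}$ is at most $d$.

The range of $\Pi'$ contains a plane orthogonal to the columns of $G'$, because $k\ge n+1$. Choose a unit vector $e$ in this plane that is orthogonal to the top eigenvector of $A'$. We claim that $\langle e,G^{(1)}\rangle$ is bounded away from zero with tilted probability close to one. Write $G^{(1)}=(\mathsf g_1,\mathsf g')$, and integrate out $\mathsf g_1$. The resulting weight is $\Psi(t)=\mathbb E\varphi((\gamma_1'\mathsf g_1^2+t^2)^{-1/2})$, where $t^2=\sum_{i\ge2}\gamma_i'\mathsf g_i^2$. The function $\Psi$ is nonincreasing. For $0<\epsilon<1$, splitting at $|\mathsf g_1|=t/\sqrt{\gamma_1'}$ and using $\varphi(cx)\le c\varphi(x)$ for $c\ge1$ gives
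$$\Psi(\epsilon t)\le C\big(1+\log(1/\epsilon)\big)\Psi(t)\qquad\text{for }t=\sqrt{\gamma_2'}\le\sqrt{\gamma_1'} .$$
Here $\gamma_2'\ge\gamma_{n+1}>0$. Since $t\ge\sqrt{\gamma_2'}\,|\mathsf g_2|$ and $\mathbb E\Psi(t)\ge c\Psi(\sqrt{\gamma_2'})$, the tilted density of $\mathsf g'$ relative to the Gaussian is at most $C(1+\log^+(1/|\mathsf g_2|))$. It is thus bounded in $L^2$, and the claim follows from Cauchy–Schwarz.

So, with tilted probability at least $1/2$, both $|G^{(1)}|\le C$ and $|\langle e,G^{(1)}\rangle|\ge c$. On that event $s_{\min}(\Pi'G)\ge c$ and $\|G\|\le C$, so $\sigma_{\Pi'}\ge c$ and $\kappa\ge c\beta$. Hence $\mathbb E\varphi(\sigma_{\Pi'}^2\kappa)\ge c\Phi$. This proves (27), and with it (23). Integrating (23) over $\mathcal U^c$ and using (22) completes the proof. ∎

### A.9 Non-Elliptical Features

*Proof of Remark 4.7.* In the discrete example, the values of $Z^\top XZ$ over all batches determine $X$, so $L$ is strictly convex. Sign symmetry makes its minimizer diagonal. For each $i$, $Z$ is a nonzero multiple of $e_i$ with positive probability, so the right derivative at $X_{ii}=0$ is $-\infty$. Hence every $X_{ii}$ is positive.

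For general independent features, the variables $\sqrt n\,G_{ia}$ are orthonormal in $L^2$. Inequality (11) holds for every factor, so a minimizer has $h=0$. This means $S^{-1}Y=\mathbb E[GO]$, where $O=\operatorname{polar}(Z^\top Y)$. Cauchy–Schwarz and Bessel's inequality give
$$\operatorname{tr}(\Sigma^{-1}X)=\sum_{i,l}\Big(\sum_a\mathbb E[G_{ia}O_{al}]\Big)^2\le\sum_{a,l}\sum_i\big(\mathbb E[\sqrt n\,G_{ia}O_{al}]\big)^2\le\mathbb E|O|^2\le n .\qquad∎$$
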